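# Finding an Actual Cause from a Foil in Polynomial Time in Binary and Layered Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find an actual cause of an event among given suspects, starting from a foil: a scenario in which the suspects act differently and the event does not occur. Under the original definition of Halpern and Pearl, we find a cause and its witness with polynomially many evaluations of the structural equations. This holds in every recursive model that is binary, or that is layered with arbitrary domains. Deciding whether a named suspect is a cause is NP-complete in the first class and $\Sigma_2^P$-complete in the second. In arbitrary finite recursive models, $\lceil\log_2 m\rceil$ NP queries suffice to name a cause among $m$ suspects, and for each fixed $m\ge2$ fewer do not suffice unless P = NP. Under the two later versions of the definition, this bound is tight even for binary models.

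## Introduction

Deciding whether one event is an actual cause of another, in the sense of (Halpern & Pearl 2001), is $\Sigma_2^P$-complete, and NP-complete when all variables are binary (Eiter & Lukasiewicz 2001). (Hopkins 2002) gave the first search strategies for this problem, and expected that restrictions strong enough for polynomial time would be too narrow to be useful. That paper also names a larger goal, the automatic answering of "why" questions. Its running example asks a jury to choose between two suspects.

This paper shows that the larger goal can be much the easier one. Someone who asks "why did this happen here, but not there?" needs a cause that accounts for the difference, and does not need a verdict on every candidate. We obtain three results.

1. Under the original definition, such a cause and its witness can be found in polynomial time whenever the variables that start or are bypassed by a *shortcut* edge are binary (Thm. 7). This covers all binary and all layered models, of any width and depth. For binary models of bounded in-degree, the time is linear.
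2. In the same models, sampling can replace the contrasting scenario. We compute a set of certified causes that suffices for the effect with high probability (Thm. 8). The decision problem nevertheless stays $\Sigma_2^P$-complete on layered models (Thm. 9).
3. In general, naming a cause among $m$ suspects takes exactly $\lceil\log_2m\rceil$ NP queries, unless P = NP. One non-binary variable at the start of shortcuts, or one bypassed by them, makes the task NP-hard. So does passing to either later version of the definition (Thms. 10 and 12).

Earlier polynomial algorithms restrict the model or relax the answer. (Eiter & Lukasiewicz 2006) treat trees and decompositions of bounded width over bounded domains, and (Caltais, Lopuhaä-Zwakenberg, & Stoelinga 2026) treat fault trees under the modified definition. (Beer et al. 2012) and (Reyd, Diaconescu, & Dessalles 2025) approximate the set of causes. The exact methods of (Ibrahim & Pretschner 2020) and (Woydt et al. 2026) are exponential in the worst case. We know of no earlier polynomial algorithm that certifies a cause among given suspects in all binary or all layered models.

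Our algorithm works backward from the effect, like the intervention-proving algorithm of Hopkins, but it never backtracks. Walking down a circuit between two inputs is the idea of (Karchmer & Wigderson 1990). Growing a sensitized path from the output, and the role of shortcuts in doing so, come from (Angluin et al. 2008). Those paths need only make the output sensitive to a wire. Ours must also pass the exponentially many tests of condition AC2(c) below.

## Formal Description of the Task

A *causal world* is a recursive causal model together with values for its exogenous variables. Each of its $N$ endogenous variables $V$ has an equation $F_V$, which computes $V$ from its parents in an acyclic *network*. We absorb the exogenous values into the equations, and let $k\geq 2$ bound the number of parents. We write $a(V)$ for the actual value of $V$, and $F_V(s)$ for the result of applying $F_V$ to an assignment $s$.

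An *intervention* replaces some equations by constants. To *freeze* $V$ is to set it to $a(V)$. Setting a variable to the value it would take anyway changes nothing (Pearl 2000). The effect is always $Y=y$, where $y=a(Y)$.

Our algorithm only evaluates equations and compares values, so it allows infinite domains. In statements about complexity classes, domains are finite and explicit, and equations are computable in polynomial time.

**Definition 1** *A variable $X$ is an* actual cause *of $Y=y$ if there are a value $x'$ and an intervention $\mathbf w$ on other variables such that:*

- *AC2(a): $Y\ne y$ under $\mathbf w$ and $X=x'$.*
- *AC2(b): $Y=y$ under $\mathbf w$ and $X=a(X)$.*
- *AC2(c): AC2(b) remains true if any set of variables not set by $\mathbf w$ is frozen as well.*

*The pair $(\mathbf w,x')$ is a* witness.

This is the *original* definition, under which causes are always single variables (Eiter & Lukasiewicz 2001). It is the one we mean unless we say otherwise.

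The two later versions allow $X$ to be a set. The *updated* definition (Halpern & Pearl 2005) requires AC2(b) and (c) also when any part of $\mathbf w$ is dropped, with the frozen variables still chosen outside those set by the whole of $\mathbf w$. The *modified* definition (Halpern 2015) requires $\mathbf w$ only to freeze variables. Every modified witness is therefore an updated witness. In both versions, a cause is a minimal set that has a witness, and its members are *parts* of a cause.

**Definition 2** *A* why-question *consists of a causal world, a variable $Y$, variables $X_1,\dots,X_m$ other than $Y$ called* suspects, *and a* foil. *The foil is an assignment $f$ to all variables such that $f(Y)\ne y$, and $f(V)\in\{a(V),F_V(f)\}$ for every non-suspect $V$. An* answer *is a suspect that is an actual cause of $Y=y$. Under the later definitions, an answer is a suspect that is part of a cause.*

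Any intervention on the suspects that prevents the effect yields a foil by one simulation. Thm. 10 shows that every why-question has an answer.

**Example** In the Desert Traveler story used by Hopkins, one enemy shoots a canteen ($X=1$) and another poisons it ($P=1$). The equations for dehydration, poisoning and death are $D=X$, $C=P\wedge\neg X$ and $Y=C\vee D$. The suspects are $X$ and $P$. In the foil neither acts, and all variables are 0.

It is tempting to move the suspects to their foil values one at a time and blame the one at which $Y$ changes, as in delta debugging (Zeller & Hildebrandt 2002). This is unsound. If we move $X$ first, the traveler dies of poison. If we then move $P$, he survives, so we blame $P$. Yet $P$ is not an actual cause.

**Definition 3** *An edge $R\to C$ is a* shortcut *if there is another directed path from $R$ to $C$. We call $R$ its* tail, *and say that the inner variables of any such path are* bypassed. *A model is* tame *if every tail and every bypassed variable is binary.*

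Binary models are tame, whatever their networks. Models without shortcuts are tame, whatever their domains. The latter include all *layered* models, in which every edge goes from one layer to the next.

## Sweeping Through Binary Variables

Fix a why-question in a tame model. Call $V$ *changed* if $f(V)\ne a(V)$. Every changed non-suspect satisfies $F_V(a)=a(V)$ and $F_V(f)=f(V)$. A *relay* is a changed binary non-suspect, and every other changed variable is a *source*. Thus a source is a suspect or is non-binary.

The procedure in Fig. 1 receives a changed non-suspect $T$ and a test $h:Dom(T)\to\{0,1\}$ with $h(a(T))=0$ and $h(f(T))=1$. It moves from the actual world to the foil in such a way that each relay switches exactly once.

To do so it gives times to edges. An edge out of $R$ with time $\tau$ *carries* $a(R)$ before time $\tau$, and $f(R)$ from then on. An edge out of an unchanged variable always carries its actual value. We write $F_C[t]$ for the value of $F_C$ on what the edges into $C$ carry at time $t$.

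```
Sweep(Variable T, Test h):
1. Let B consist of T and all relays that reach T along a directed
   path whose variables before T are all relays.
2. Give times 1,...,q to the edges from sources into B. Each source
   owns a separate block of consecutive times. A suspect owns one
   time, shared by its edges. Any other source owns one per edge.
3. For each C in B, in topological order, find a time τ(C) with
       F_C[τ(C)-1] = a(C)  and  F_C[τ(C)] = f(C),   if C ≠ T;
       h(F_T[τ(T)-1]) = 0  and  h(F_T[τ(T)]) = 1,   if C = T.
   Give the time τ(C) to every edge from C into B.
4. Let t = τ(T), and let P be the source that owns t. Let K consist
   of T and all variables that reach T along a directed path inside
   {C in B : τ(C) = t}.
5. Let w' set each parent of K outside K ∪ {P} to the value that
   its edges into K carry at time t. Return (P, K, w').
```

Figure 1: Pseudocode for the sweep

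Step 3 can always be carried out. Every changed parent of $\mathbf B$ is a source or lies in $\mathbf B$, so its edges have times when they are needed. Moreover $F_C[0]=a(C)$ and $F_C[q]=f(C)$, and each $C\ne T$ in $\mathbf B$ has only these two values.

We find $\tau(C)$ by bisection among the at most $k$ times on the edges into $C$, always keeping an earlier time that fails the test and a later time that passes it. This takes at most $\lceil\log_2k\rceil$ evaluations and needs no monotonicity.

**Lemma 4** *The intervention $\mathbf w'$ is well defined, and every variable of $\mathbf K$ is a proper descendant of $P$. Furthermore:*

*(a) If $P$ is not a suspect, it has exactly one child $D$ in $\mathbf K$, and all of $\mathbf K$ is reachable from $D$.*

*(b) Under $\mathbf w'$ and $P=f(P)$, each variable of $\mathbf K\setminus\{T\}$ takes its foil value, and $T$ takes a value $v$ with $h(v)=1$.*

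*(c) Under $\mathbf w'$ and $P=a(P)$, each variable of $\mathbf K\setminus\{T\}$ takes its actual value, and $T$ takes a value $v$ with $h(v)=0$.*

**Proof** Let $R$ be a changed parent of $\mathbf K$ outside $\mathbf K\cup\{P\}$. If $R\in\mathbf B$, then $\tau(R)\ne t$, since otherwise $R$ would be in $\mathbf K$. If $R$ is a source, its block of times lies wholly before or wholly after $t$. In both cases all edges from $R$ into $\mathbf K$ carry a single value, at both times $t-1$ and $t$. The same is true for unchanged parents. So $\mathbf w'$ is well defined.

Each $C\in\mathbf K$ has $F_C[t-1]\ne F_C[t]$, so some edge into $C$ has time $t$. By the previous paragraph, this edge leaves $P$ or a member of $\mathbf K$. By induction in topological order, $C$ is reached by a path that starts with an edge of time $t$ out of $P$ and then stays in $\mathbf K$.

If $P$ is not a suspect, only one edge $P\to D$ has time $t$, so all of $\mathbf K$ is reachable from $D$. An edge from $P$ to another member of $\mathbf K$ would be a shortcut with the non-binary tail $P$. This proves (a).

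Whether or not $P$ is a suspect, it follows that every edge from $\mathbf K\cup\{P\}$ into $\mathbf K$ has time $t$. These edges carry actual values at time $t-1$ and foil values at time $t$. All other edges into $\mathbf K$ carry $\mathbf w'$ at both times. By induction in topological order, each $C\in\mathbf K$ takes the value $F_C[t]$ when $P=f(P)$, and $F_C[t-1]$ when $P=a(P)$. Step 3 now gives (b) and (c). ∎

Part (c) makes AC2(c) free within $\mathbf K\setminus\{T\}$, since these variables already have their actual values. (Eiter & Lukasiewicz 2001) used witnesses with this property to place the binary decision problem in NP. Here the sweep constructs one.

## Backward-Tracing Approach

A sweep may end at a non-binary variable that is not a suspect. We then sweep again from that variable. The difficulty is that it may now take a third value, neither actual nor foil, so that freezing has real consequences. The following invariant controls them.

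**Definition 5** *Let $T$ be changed, and let $\mathbf Z$ be a set of proper descendants of $T$ with $Y\in\mathbf Z\cup\{T\}$. Let $\mathbf w$ set exactly the parents of $\mathbf Z$ outside $\mathbf Z\cup\{T\}$, each to its actual or foil value. Define $h(v)=1$ if $Y\ne y$ under $\mathbf w$ and $T=v$, and $h(v)=0$ otherwise. Then $(T,\mathbf Z,\mathbf w)$ is a* trail, *with test $h$, if:*

*(T1) $h(a(T))=0$ and $h(f(T))=1$.*

*(T2) Under $\mathbf w$ and $T=v$, we have $Y=y$ whichever variables of $\mathbf Z$ are frozen. This is required for $v=a(T)$ if $T$ is a suspect, and for every $v$ with $h(v)=0$ otherwise.*

Under $\mathbf w$, the values in $\mathbf Z$ depend on no outside variable except $T$. So $h$ can be computed with $|\mathbf Z|$ evaluations. Note also that $(Y,\emptyset,\emptyset)$ is a trail.

```
Trace(Why-question):
1. (T, Z, w) ← (Y, ∅, ∅).
2. While T is not a suspect:
   3. (P, K, w') ← Sweep(T, h), where h is the test of (T, Z, w).
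   4. (T, Z, w) ← (P, Z ∪ K, w ∪ w').
5. Return the cause T and the witness (w, f(T)).
```

Figure 2: Pseudocode for the Trace algorithm

**Lemma 6** *Let $(T,\mathbf Z,\mathbf w)$ be a trail with test $h$, where $T$ is not a suspect, and either $\mathbf Z=\emptyset$ or $T$ is non-binary. If Sweep$(T,h)$ returns $(P,\mathbf K,\mathbf w')$, then $(P,\mathbf Z\cup\mathbf K,\mathbf w\cup\mathbf w')$ is a trail.*

**Proof** No proper ancestor of $T$ is a parent of a variable in $\mathbf Z$. Otherwise $\mathbf Z\ne\emptyset$, and that edge would be a shortcut bypassing the non-binary variable $T$. Hence $\mathbf w$ sets no ancestor of $T$.

On the other hand, $P$, the members of $\mathbf K\setminus\{T\}$, and the variables set by $\mathbf w'$ are all proper ancestors of $T$. So $\mathbf w$ and $\mathbf w'$ do not overlap, and together they set exactly the parents of $\mathbf Z\cup\mathbf K$ outside $\mathbf Z\cup\mathbf K\cup\{P\}$. By Lem. 4, $\mathbf Z\cup\mathbf K$ consists of proper descendants of $P$.

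The variables $P$ and $\mathbf K$ affect $\mathbf Z$ only through $T$. The new test is therefore $h'(p)=h(v_p)$, where $v_p$ is the value of $T$ under $\mathbf w'$ and $P=p$. Lem. 4(b) and (c) give (T1).

For (T2), set $P$ to a value $p$ for which (T2) is required, and freeze any subset of $\mathbf Z\cup\mathbf K$. It is enough to show that $T$ takes a value $v$ with $h(v)=0$, since (T2) for the old trail then gives $Y=y$. If $T$ is frozen, this holds by (T1). Otherwise there are three cases.

- *$P$ is a suspect.* Then $p=a(P)$. By Lem. 4(c), freezing within $\mathbf K\setminus\{T\}$ changes nothing, and $h(v)=0$.
- *$P$ is not a suspect, and its child $D$ in $\mathbf K$ is $T$.* Then $\mathbf K=\{T\}$ by Lem. 4(a). So $v=v_p$, and $h(v_p)=h'(p)=0$.
- *$P$ is not a suspect, and $D\ne T$.* Then $D$ is binary, and $P$ affects the rest of $\mathbf K$ only through $D$. Consider $P=p$ with nothing frozen. If $D$ took its foil value, $\mathbf K$ would behave as in Lem. 4(b), contradicting $h'(p)=0$. So $D$ takes its actual value, and $\mathbf K$ behaves as in Lem. 4(c). Again freezing within $\mathbf K\setminus\{T\}$ changes nothing, and $h(v)=0$. ∎

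**Theorem 7** *Under the original definition, Trace answers every why-question in a tame model. It returns a witness that uses only actual and foil values. It makes at most*
$$(d+1)\,N\,\lceil\log_2k\rceil$$
*evaluations of equations, where $d$ is the largest number of non-binary variables on a directed path. For bounded $k$ and unit-cost evaluations, it runs in time $O(N^2)$, and in time $O(N)$ on binary models.*

**Proof** After the first sweep, $T$ is always a source. So the loop continues only when $T$ is non-binary, and Lem. 6 applies in every round. Each round moves $T$ to a proper ancestor, so there are at most $d+1$ rounds.

At the end $T$ is a suspect. Then (T1) gives AC2(a) and (b). Also (T2) gives AC2(c), because freezing variables outside $\mathbf Z$ has no effect on $\mathbf Z$.

In one round, each equation of $\mathbf B$ is evaluated at most $\lceil\log_2k\rceil$ times. Each evaluation of $F_T$ is followed by one of $h$, which costs $|\mathbf Z|$ more. Since $\mathbf B$ and $\mathbf Z$ are disjoint, the round costs at most $N\lceil\log_2k\rceil$ evaluations. The remaining work is $O(N)$ per round for bounded $k$. ∎

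**Example** In the Desert Traveler story, $C$ is 0 both actually and in the foil, so its edge always carries 0. Thus $D$ and $Y$ both switch at the time owned by $X$. Trace returns the shooting, with the contingency $C=0$.

## Generating Explanations

A single cause need not account for the whole effect, and a foil may not be at hand. Both gaps can be closed if we can sample alternative values for the suspects, from any distribution.

Define the *error* of a set $\mathbf S$ of suspects as the probability that $Y\ne y$ when $\mathbf S$ is frozen and the other suspects are set to sampled values.

**Theorem 8** *Let the model be tame, let $0<\epsilon,\delta<1$, and let $r$ be the number of suspects that are actual causes under the original definition. We can compute a set $\mathbf S$ of suspects, each with a witness that it is an actual cause, whose error is at most $\epsilon$ with probability at least $1-\delta$. This takes at most $r$ calls to Trace and $(r+1)s$ sampled simulations, where $s=\lceil\epsilon^{-1}\ln((m+1)/\delta)\rceil$.*

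**Proof** Start with $\mathbf S=\emptyset$. In each phase, simulate $s$ fresh samples with $\mathbf S$ frozen, and stop if all of them give $Y=y$. Otherwise one simulation is a foil in which $\mathbf S$ is unchanged. Trace returns a changed suspect, so we obtain a cause outside $\mathbf S$ and add it.

There are at most $r+1\le m+1$ phases. A phase in which the error exceeds $\epsilon$ stops with probability at most $(1-\epsilon)^s\le\delta/(m+1)$. A union bound completes the proof. ∎

Only the error bound is probabilistic. The members of $\mathbf S$ are always actual causes.

## Deciding Causes in Layered Models

One might suspect that layered models are simply easy. In fact, the decision problem is as hard for them as it is in general.

**Theorem 9** *Under the original definition, deciding whether a given suspect is an answer to a why-question is $\Sigma_2^P$-complete for layered models, even with three suspects, at most four parents per variable, and at most 30 values per variable.*

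**Proof** Membership is due to (Eiter & Lukasiewicz 2001). For hardness, let $\theta(\alpha,\beta)$ be a 3-CNF formula. Deciding whether some $\beta$ makes $\theta(\cdot,\beta)$ unsatisfiable is $\Sigma_2^P$-complete (Stockmeyer 1976). Assume that every variable occurs in $\theta$ and, by repeating clauses, that their number is a power of two.

All roots of our model are binary with actual value 0. The layers are as follows.

- Layer 0 has roots $X$ and $S$.
- Layer 1 has a root $S'$ and a variable $G\in\{1,2,3\}$. We let $G=1$ if $S=0$, and $G=2+X$ otherwise.
- Layer 2 has a root for each variable of $\beta$, a variable $A_i$ for each $\alpha_i$, and one more variable $A_0$. Each $A_i\in\{0,1,2,3\}$, including $A_0$, equals $G$ if $S'=1$ and equals 0 otherwise.
- Layer 3 has a variable for each clause, whose parents are $A_0$ and the variables of that clause. Its value is the set of values of its $A$-parents. The symbol $\bot$ is added if $A_0=0$ or the clause is false, where $\alpha_i$ is read as true iff $A_i\ne0$.
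- A complete binary tree of unions combines the clause variables into a variable $Q$, which is the only parent of $Y$.

Clause and tree variables range over the 30 subsets of $\{0,1,2,3,\bot\}$ that contain a number. We let $Y=1$ if one of the following holds, and $Y=0$ otherwise:

1. $Q$ contains 1, and also contains 2 or 3.
2. The only number in $Q$ is 3.
3. $Q$ contains 2, but none of $1,3,\bot$.

In the actual world $G=1$, every $A_i$ is 0, every set is $\{0,\bot\}$, and $Y=0$. The suspects are $X,S,S'$. Setting all three to 1 gives a foil. We show that $X$ is a cause iff a suitable $\beta$ exists.

Suppose $\theta(\cdot,\beta)$ is unsatisfiable. Let $\mathbf w$ set $S=S'=1$ and set the roots of layer 2 to $\beta$. With $X=1$, rule 2 gives $Y=1$. With $X=0$ and any freezing, we have $G\in\{1,2\}$, and $Q$ contains no numbers besides 0 and the value of $G$. So only rule 3 could apply. It requires $\bot\notin Q$, which means that no clause or tree variable is frozen and that the $A_i$ satisfy $\theta(\cdot,\beta)$. This is impossible, so we have a witness.

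Conversely, let $(\mathbf w,1)$ be a witness for $X$. Since $X$ affects $Y$, the intervention sets $S=S'=1$ and leaves some whole path from $G$ to $Y$ unset. Consider the $A$, clause and tree variables that are set by $\mathbf w$ and reach $Q$ along an otherwise unset path. Let $U$ be the set of numbers appearing in their values. When $G=g$ and no later variable is frozen, the numbers in $Q$ are exactly $U\cup\{g\}$.

With $X=0$ we have $g=2$, or $g=1$ if $G$ is frozen. Rule 1 must fail in both cases, so $U\subseteq\{0\}$. With $X=1$ we have $g=3$, and only rule 2 can give $Y=1$. Hence $U=\emptyset$.

It follows that $\mathbf w$ sets no $A$, clause or tree variable. If it did, the last set variable on a path from there to $Q$ would contribute to $U$.

Let $\beta$ be the values of the roots of layer 2 under $\mathbf w$. If some $\alpha$ satisfied $\theta(\cdot,\beta)$, then setting $X=0$ and freezing the $A_i$ that are false in $\alpha$ would trigger rule 3. This would violate AC2(c). ∎

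## Unrestricted Forms

We now drop tameness and consider all three definitions. The upper bound combines bisection with the argument of (Halpern 2015, Thm. 2.3), which relates the three.

**Theorem 10** *For every why-question with finite explicit domains and polynomial-time equations, a polynomial-time algorithm making at most $\lceil\log_2m\rceil$ NP queries names a suspect that is an answer under all three definitions.*

**Proof** Call a set $\mathbf S$ *potent* if some intervention that assigns non-actual values only within $\mathbf S$ gives $Y\ne y$. This is an NP property, and it is preserved under supersets. The empty set is not potent. The foil shows that the set of all suspects is. By bisection, find $i$ such that $\{X_1,\dots,X_i\}$ is potent and $\{X_1,\dots,X_{i-1}\}$ is not.

A minimal potent subset $\mathbf S$ of $\{X_1,\dots,X_i\}$ contains $X_i$, and is a cause under the modified definition. Take an intervention showing that $\mathbf S$ is potent, and let $\mathbf w$ be its part outside $X_i$. Then AC2(a) holds for $X_i$. Every intervention tested by AC2(b) and (c), in the original or the updated form, assigns non-actual values only within $\mathbf S\setminus\{X_i\}$. That set is not potent, so all these tests give $Y=y$. ∎

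For the lower bounds we use one gadget. Let $\varphi_1,\dots,\varphi_m$ be 3-CNF formulas on disjoint variables, with $m\ge2$. Add selector variables $\sigma_1,\dots,\sigma_m$. Let $\gamma_1,\dots,\gamma_\ell$ list the clauses $\neg\sigma_i\vee c$, where $c$ is a clause of $\varphi_i$.

The *checker* has a binary *assignment variable* for each selector and each propositional variable that occurs in the formulas. It also has a chain of binary variables $C_0,\dots,C_\ell$. The inputs of $C_0$ are the selectors. For $t>0$, the inputs of $C_t$ are $C_{t-1}$ and the variables of $\gamma_t$.

Every checker variable also reads a *mode* $S\subseteq[m]=\{1,\dots,m\}$ from parents outside the checker. Each assignment variable is 1 iff $S\ne\emptyset$. The chain behaves as follows.

- In mode $\emptyset$, each $C_t$ is the OR of its inputs.
- In mode $[m]$, each $C_t$ is the AND of its inputs.
- In any other mode $S$, we have $C_0=\bigvee_{i\in S}\sigma_i$ and $C_t=C_{t-1}\wedge\gamma_t$.

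The actual mode will be $\emptyset$, so all actual values in the checker are 0. We say that an intervention on the checker *passes for $i$* if it gives $C_\ell=1$ in every mode $S'$ with $i\in S'\ne[m]$.

**Lemma 11** *(a) If $\varphi_i$ is satisfiable, some freezing of assignment variables passes for $i$.*

*(b) Suppose that some formula is satisfiable. Let $I$ be an intervention on the checker that gives $C_\ell=0$ in mode $\emptyset$ and $C_\ell=1$ in mode $S$. Then there is $i\in S$ such that $\varphi_i$ is satisfiable and $I$, extended by freezing some variables it does not set, passes for $i$.*

**Proof** For (a), take an assignment that satisfies $\varphi_i$ and makes $\sigma_i$ the only true selector. Freeze its false variables.

For (b), note that $S\ne\emptyset$. Suppose $I$ sets a chain variable, and consider the last one that it sets. The value 1 would propagate to $C_\ell$ in mode $\emptyset$, and the value 0 would propagate in mode $S$. So $I$ sets no chain variable. It also sets no assignment variable to 1, since that value would propagate in mode $\emptyset$.

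If $S=[m]$, then $I$ sets no assignment variable to 0 either. So $I$ is empty, and (a) applies.

Otherwise, the values of the assignment variables in mode $S$ satisfy every $\gamma_t$ and make $\sigma_i$ true for some $i\in S$. Hence they satisfy $\varphi_i$. These values are the same in all nonempty modes, so $I$ itself passes for $i$. ∎

**Theorem 12** *Suppose P ≠ NP. In none of the following settings can a polynomial-time algorithm always output fewer than $m$ suspects that include an answer.*

*(a) The original definition, with any fixed $m\ge2$ and a single non-binary variable, which has $2^m$ values and is not bypassed.*

*(b) The original definition, with $m=2$ and a single non-binary variable, which is ternary and is not the tail of a shortcut.*

*(c) The updated or the modified definition, with any fixed $m\ge2$ and only binary variables.*

*In each setting the in-degree is bounded in terms of $m$. Moreover, no polynomial-time algorithm names an answer with fewer than $\lceil\log_2m\rceil$ queries, to any oracle.*

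**Proof** In each construction the suspects are binary roots with actual value 0, and $y=0$. Setting all suspects to 1 gives a foil. We first prove the following property in each setting.

(∗) *If some formula is satisfiable and $X_j$ is an answer, then $\varphi_j$ is satisfiable.*

Suppose instead that $\varphi_j$ is unsatisfiable. Given a witness, let $I$ be the part of $\mathbf w$ on the checker.

*Setting (a).* The checker reads its mode from one variable $G=\{i:X_i=1\}$, and $Y=C_\ell$. The suspects have no other children, so $G$ is not bypassed.

A witness for $X_j$ cannot set $G$. Let $S$ be the mode under $\mathbf w$ and $X_j=1$. By AC2(a), $I$ gives $C_\ell=1$ in mode $S$. By AC2(c) with $G$ frozen, it gives $C_\ell=0$ in mode $\emptyset$. Lem. 11(b) yields $i\in S$ with $i\ne j$, and a freezing with which $I$ passes for $i$. Under $X_j=0$ the mode is $S\setminus\{j\}$, so this freezing gives $Y=1$. This violates AC2(c).

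*Setting (b).* Let $G=X_1+X_2$. It has two binary children:

- $D_1=1$ iff $G\ge1$.
- $D_2=1$ iff $G=2$, or $G=0$ and $X_1+X_2\ge1$.

Neither child is an ancestor of the other, so $G$ is not the tail of a shortcut. Write $D=D_1D_2$. The mode is $\emptyset$ if $D=00$, and $\{i:X_i=1\}$ otherwise. The equation for $Y$ is as follows.

| $X_1+X_2$ | $Y=1$ iff |
|---|---|
| 0 | $D\ne00$ or $C_\ell=1$ |
| 1 | $D=11$ or $C_\ell=1$ |
| 2 | $D=11$ and $C_\ell=1$ |

By symmetry assume $j=2$, so that only $\varphi_1$ is satisfiable. Consider a witness for $X_2$.

First suppose $X_1=0$ under $\mathbf w$. By AC2(b), $X_2=0$ gives $D=00$, and $I$ gives $C_\ell=0$ in mode $\emptyset$. If $X_2=1$ gave $D=11$, then $\mathbf w$ would set neither $D_i$. It would then have to set $G=2$, which gives $D=11$ for $X_2=0$ as well. So AC2(a) requires $C_\ell=1$ in mode $\emptyset$ or $\{2\}$. The first is false, and the second contradicts Lem. 11(b).

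Now suppose $X_1=1$ under $\mathbf w$. By AC2(a), $X_2=1$ gives $D=11$, and $I$ gives $C_\ell=1$ in mode $\{1,2\}$. In particular, $\mathbf w$ sets neither $D_i$ to 0. By AC2(c), no freezing gives $D=11$ when $X_2=0$. This has three consequences.

- $\mathbf w$ does not set $G$, since $D$ would then be the same for both values of $X_2$.
- It does not set $D_2$, since $G=1$ would then give $D=11$.
- It does not set $D_1$, since freezing $G$ would then give $D=11$.

We may therefore freeze both $D_i$, and AC2(c) shows that $I$ gives $C_\ell=0$ in mode $\emptyset$. By Lem. 11(b), $I$ passes for 1 after some freezing within the checker. With $X_2=0$ and only that freezing, the mode is $\{1\}$ and $Y=1$. This violates AC2(c).

*Setting (c).* The checker reads the mode $\{i:X_i=1\}$ directly from the suspects, and $Y=C_\ell$.

Each checker variable has a witness on its own, since setting it to 1 gives $Y=1$. By Lem. 11(a), so does each suspect whose formula is satisfiable. By minimality, a cause containing $X_j$ therefore consists only of suspects whose formulas are unsatisfiable.

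Under either definition, this cause has an updated witness. Let $S$ be the mode in AC2(a). Setting the cause to its actual values and dropping all of $\mathbf w$ except $I$ gives mode $\emptyset$, where we must have $C_\ell=0$. Lem. 11(b) yields $i\in S$ with $\varphi_i$ satisfiable, and a freezing with which $I$ passes for $i$. The suspect $X_i$ is outside the cause, so $\mathbf w$ sets it to 1. Keep only this setting and $I$, and apply the freezing. The mode is $\{i\}$ and $Y=1$, which violates the updated condition. This completes the proof of (∗).

Now suppose that an algorithm always outputs fewer than $m$ suspects that include an answer. By (∗), it lets us discard one of any $m$ formulas without discarding the only satisfiable one. We can then decide satisfiability by the pruning argument for selective sets (Selman 1979; Hemaspaandra et al. 1997).

Keep a list of restrictions of the input formula, some member of which is satisfiable iff the input is. For each variable in turn, replace every member by its two restrictions. Then discard formulas, applying the algorithm to $m$ of them at a time with their variables renamed apart, until fewer than $m$ remain. After the last variable the formulas are constants. This takes polynomial time, so P = NP.

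Finally, suppose an algorithm names an answer with fewer than $\lceil\log_2m\rceil$ queries. Run it, within its time bound, on every sequence of oracle replies. This produces at most $2^{\lceil\log_2m\rceil-1}<m$ suspects, one of which is an answer. We have just ruled this out. ∎

## Conclusions

We have separated the task of finding an actual cause from that of judging a given candidate. Under the original definition, a foil leads to a certified cause in polynomial time in every tame model. This includes the binary models, where judging a candidate is NP-complete, and the layered models, where it is $\Sigma_2^P$-complete. The same procedure produces sets of causes that suffice for the effect with high probability.

Unless P = NP, neither half of the tameness condition can be dropped, and the result does not extend to the updated or modified definitions, even for binary models. In those cases, and in general, the cost of naming a cause is exactly $\lceil\log_2m\rceil$ NP queries. We have not classified all network families on which the task is tractable, nor evaluated Trace experimentally.

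## References

Angluin, D.; Aspnes, J.; Chen, J.; and Reyzin, L. 2008. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning* 72:113–138.

Beer, I.; Ben-David, S.; Chockler, H.; Orni, A.; and Trefler, R. 2012. Explaining counterexamples using causality. *Formal Methods in System Design* 40:20–40.

Caltais, G.; Lopuhaä-Zwakenberg, M.; and Stoelinga, M. 2026. Actual causality in fault trees. arXiv:2607.01840.

Eiter, T., and Lukasiewicz, T. 2001. Complexity results for structure-based causality. In *Proceedings of IJCAI*, 35–40.

Eiter, T., and Lukasiewicz, T. 2006. Causes and explanations in the structural-model approach: Tractable cases. *Artificial Intelligence* 170:542–580.

Halpern, J. 2015. A modification of the Halpern-Pearl definition of causality. In *Proceedings of IJCAI*. arXiv:1505.00162.

Halpern, J., and Pearl, J. 2001. Causes and explanations: A structural-model approach. Part I: Causes. In *Proceedings of UAI*.

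Halpern, J., and Pearl, J. 2005. Causes and explanations: A structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science* 56:843–887.

Hemaspaandra, L.; Jiang, Z.; Rothe, J.; and Watanabe, O. 1997. Polynomial-time multi-selectivity. *Journal of Universal Computer Science* 3:197–229.

Hopkins, M. 2002. Strategies for determining causes of events. In *Proceedings of AAAI*, 546–552.

Ibrahim, A., and Pretschner, A. 2020. From checking to inference: Actual causality computations as optimization problems. arXiv:2006.03363.

Karchmer, M., and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3:255–265.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Reyd, S.; Diaconescu, A.; and Dessalles, J.-L. 2025. Searching for actual causes: Approximate algorithms with adjustable precision. arXiv:2507.07857.

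Selman, A. 1979. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory* 13:55–65.

Stockmeyer, L. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3:1–22.

Woydt, T.; Zečević, M.; Kersting, K.; and Willig, M. 2026. Tracing actual causes with counterfactual witness maps. arXiv:2611.17937.

Zeller, A., and Hildebrandt, R. 2002. Simplifying and isolating failure-inducing input. *IEEE Transactions on Software Engineering* 28:183–200.
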